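# Uniform-in-Time Transient Analysis of Adaptive Filters With Error Nonlinearities and Independent Gaussian Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract**—Al-Naffouri and Sayed described the learning curve of an adaptive filter with an error nonlinearity by a nonlinear state-space model. They postulated that the a priori error is Gaussian and that the regressor norm is uncorrelated with the squared nonlinearity. This paper drops both postulates and determines the error of the model. The regressors are iid Gaussian vectors, or scale mixtures of them, with covariance $R$. The nonlinearity may be discontinuous, but it grows at most linearly and is regular and nondegenerate after averaging over the noise. The normalized step size $\mu\operatorname{Tr}R$ and the initial excess error are bounded. Under a slope condition on the steady-state equation, the worst-case error over all iterations, filter lengths, and eigenvalue spreads has exact order $\mu\lambda_{\max}(R)$ as this quantity tends to zero. When the function in the steady-state equation is nondecreasing, the condition is sharp apart from its boundary case. For the sign and error-saturation algorithms with Gaussian data, it holds for every bound on $\mu\operatorname{Tr}R$.

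**Index Terms**—Adaptive filter, error nonlinearity, learning curve, state-space model, steady-state analysis, transient analysis.

## I. INTRODUCTION

The main theorem of Al-Naffouri and Sayed [1, Th. 2] reduces the mean-square behavior of a length-$M$ adaptive filter with an error nonlinearity to a recursion with $M$ states. Besides iid data, it needs two assumptions on the filter itself. Assumption AG says that the weighted a priori errors are jointly Gaussian. Assumption AU says that the weighted regressor norm is uncorrelated with the squared nonlinearity. Both are approximations, even for LMS with Gaussian data, and the theorem does not say how their errors accumulate. Earlier work on this question falls into four groups.

a) *Exact analysis of LMS.* For independent Gaussian regressors, the second moments obey a closed linear recursion [2]. This closure is lost for nonlinear updates.

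b) *Gaussian closure.* Conditioning on the weights and applying Price's theorem [3] gives tractable recursions for the sign and saturation algorithms [4], [5]. These are closed by replacing a random conditional variance with its mean, without an error bound.

c) *High-dimensional limits.* These are the closest rigorous results. For Gaussian data with general covariance, Collins-Woodfin, Paquette, Paquette, and Seroussi [6] show that stochastic gradient descent follows a system of differential equations. Their error is $M^{-\kappa}$ for any $\kappa<1/2$, over $O(M)$ iterations, or over $cM\log M$ iterations under Lipschitz conditions. Marshall, Xiao, Agarwala, and Paquette [7] treat clipping in terms of $d=\operatorname{Tr}R/\lambda_{\max}(R)$. Their error is of order $d^{-1/2}\log d$, with a constant whose bound grows exponentially in the number of iterations divided by $d$. Gheissari and Jagannath [8] obtain such limits for smooth losses and non-Gaussian product data. The models in [6], [8] are broader than ours, but the horizons are limited.

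d) *Bias estimates over long horizons.* Expectations are often approximated more accurately than sample paths [9]. For stochastic approximation, such estimates hold over unbounded horizons under local strong convexity or exponential stability [10], [11]. Their constants depend on the rate of contraction, which here means the smallest eigenvalue of $R$.

A filter needs about $1/(\mu\lambda_{\min}(R))$ iterations to converge. For strongly colored input, the results in c) therefore end before the transient does, and the constants in d) deteriorate.

### A. Approach of This Paper

We keep the independence assumption of [1] and take the regressors to be Gaussian or a Gaussian scale mixture. The nonlinearity satisfies the regularity and growth assumptions of Section II. Let $g=h_U/h_G$ be the function in the steady-state equation $\zeta=\frac\mu2\operatorname{Tr}(R)\,g(\zeta)$ of [1]. Fix a bound $\gamma$ on $\mu\operatorname{Tr}R$ and a bound on the initial excess error, and put

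$$\Theta(\gamma)=\sup_{q\ge0}\;g'(q)\min\Big\{\frac\gamma2,\frac{q}{g(q)}\Big\}.\tag{1}$$

The contributions are as follows.

1) Section III assumes either that $g$ is nondecreasing and $\Theta(\gamma)<1$, or that $\gamma\sup|g'|<2$. Theorem 1 shows that, for small $\mu\lambda_{\max}(R)$, the model is stable under perturbations, uniformly in time, in $M$, and in $R$.

2) Under the same conditions, Theorem 2 in Section IV shows that the learning curve stays within $C\mu\lambda_{\max}(R)$ of the model at every iteration. It gives corresponding bounds for all the other states. For expectations in this setting, the rate $d^{-1/2}$ in c) thus becomes $d^{-1}$, and the limit on the horizon disappears.

3) Theorem 3 shows that this rate is optimal for every nonlinearity covered. It also shows that, if $\Theta(\gamma)>1$ and the bound on the initial error is large enough, the worst-case error does not tend to zero.

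4) Section V derives the steady-state formulas of [1] with a relative error bound and works out examples. It also gives a finite-horizon result for superlinear nonlinearities.

The proof measures time by the accumulated gain of the filter, which turns the model into a Volterra equation. This representation appears in [7]. We estimate the equation in a weighted norm inspired by Thompson's metric [12]. The new steps are a contraction in high moments that survives the randomness of the clock, and a change of measure that controls the correlation between one mode and the total error.

### B. Notation

Data are real, regressors are row vectors, and $\|w\|_\Sigma^2=w^T\Sigma w$. For a scalar random variable, $\|X\|_p=(E|X|^p)^{1/p}$. The letter $G$ denotes a standard normal variable independent of the noise and scale variables, and $x\wedge y=\min\{x,y\}$.

Positive constants $c,C$, and those implied by $O(\cdot)$, depend only on the nonlinearity, the noise and scale distributions, and the bounds $\gamma,B$ in (7). Constants $C_p$ may also depend on $p$. *No constant depends on $M$, $R$, $\mu$, or time.*

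### C. Two Standard Inequalities

1) *Burkholder's inequality* [13], combined with Doob's and Minkowski's inequalities, gives for martingale differences $\eta(j)$ and $p\ge2$

$$\Big\|\max_{m\le L}|\eta(1)+\dots+\eta(m)|\Big\|_p\le C_p\sqrt L\,\max_j\|\eta(j)\|_p.\tag{2}$$

2) *Chebyshev's sum inequality* states that, for two nondecreasing functions of the same finite sequence, the product of their averages is at most the average of their product.

## II. ADAPTIVE ALGORITHMS AND THEIR STATE-SPACE MODEL

The filter observes $d(i)=u_iw^o+v(i)$ and performs the update

$$w_{i+1}=w_i+\mu u_i^Tf(e(i)),\qquad e(i)=d(i)-u_iw_i,\tag{3}$$

where $f$ is measurable. The weight error is $\tilde w_i=w^o-w_i$, and the a priori error is $e_a(i)=u_i\tilde w_i$.

### A. Data and Error Measures

**AD:** The regressors are $u_i=s(i)\bar u_i$. The sequences $\{\bar u_i\}$, $\{s(i)\}$, and $\{v(i)\}$ are iid and mutually independent, with $\bar u_i\sim N(0,R)$, $R>0$, and $Es^2=1$. The vector $\tilde w_0$ is deterministic.

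Under AD, $Ee_a^2(i)=E\|\tilde w_i\|_R^2$. Gaussian regressors correspond to $s\equiv1$. When $\tilde w_0\ne0$, Assumption AG already forces the regressors to be Gaussian, because it makes $u_0\Sigma\tilde w_0$ Gaussian for every $\Sigma>0$.

Introduce the random function $\varphi(x)=sf(sx+v)$, and set

$$h_G(q)=\frac{E[G\varphi(\sqrt q\,G)]}{\sqrt q},\qquad h_U(q)=E\varphi^2(\sqrt q\,G),\qquad g=\frac{h_U}{h_G}.\tag{4}$$

For $s\equiv1$, these are the functions of [1]. We abbreviate $h=h_G$ and $U=h_U$.

**AF:** For some $\beta\ge0$ and all $p\ge2$, $\|\varphi(x)\|_p\le C_p(1+|x|)^\beta$. The functions $\psi_m(x)=E\varphi^m(x)$, $m=1,2,3$, are infinitely differentiable near $0$. The functions $h$ and $U$, including their limits at $0$, are positive.

**AL:** We have $\beta\le1$ and $h(q)\ge c(1+q)^{-r}$, where $r=(1-\beta)/2\in[0,\frac12]$.

If $f$ is bounded, no moment of the noise is required.

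Let $A_{m,\nu}(q)$ be the $\nu$th derivative at $t=0$ of $E\psi_m(t+\sqrt q\,G)$. It equals $q^{-\nu/2}E[\mathrm{He}_\nu(G)\psi_m(\sqrt q\,G)]$, where $\mathrm{He}_\nu$ is the Hermite polynomial, and it is analytic for $q>0$. It is also smooth up to $q=0$. To see this, split $\psi_m$ into a smooth compactly supported part and a part that vanishes near $0$. The second part contributes a function whose derivatives all vanish as $q\downarrow0$. We have

$$h=A_{1,1},\quad U=A_{2,0},\quad A_{m,\nu}'=\tfrac12A_{m,\nu+2},\quad |A_{m,\nu}(q)|\le C(1+q)^{(m\beta-\nu)/2}.\tag{5}$$

Under AL, the first two derivatives of $h$ and $U$ are therefore bounded, and

$$c\le(1+q)^rh(q)\le C,\qquad |U'(q)|\le C(1+q)^{-2r},\qquad |g'(q)|\le C(1+q)^{-r}.\tag{6}$$

Assumptions AD, AF, and AL are in force unless stated otherwise. Fix $\gamma,B>0$. We consider all filters, of any length, with

$$\mu\operatorname{Tr}R\le\gamma,\qquad \|\tilde w_0\|_R^2\le B.\tag{7}$$

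The small parameter is $\varepsilon=\mu\lambda_{\max}(R)$. We always assume $\varepsilon\le1$ and $4\varepsilon\sup h\le1$.

### B. The Model

For symmetric $\Sigma$ commuting with $R$, the model predicts $E\|\tilde w_i\|_\Sigma^2$ by $W_i(\Sigma)$, where $W_0(\Sigma)=\|\tilde w_0\|_\Sigma^2$ and

$$W_{i+1}(\Sigma)=W_i(\Sigma)-2\mu h(\zeta_i)W_i(\Sigma R)+\mu^2U(\zeta_i)\operatorname{Tr}(\Sigma R),\qquad\zeta_i=W_i(R).\tag{8}$$

Taking $\Sigma=I,R,\dots,R^{M-1}$ and using the Cayley–Hamilton theorem gives the state-space recursion of [1, Th. 2].

Choose an orthonormal basis in which $R=\operatorname{diag}(\lambda_k)$ and $\Sigma=\operatorname{diag}(\sigma_k)$. Put

$$a_k=\mu\lambda_k,\qquad\alpha_k=a_k/\gamma,\qquad T=\gamma g/2,$$

so that $a_k\le\varepsilon$ and $\sum_k\alpha_k\le1$. Then $W_n(\Sigma)=\sum_k\sigma_kx_k(n)/\lambda_k$, where the $x_k(n)$ are nonnegative and

$$x_k(n+1)=x_k(n)+2a_kh(\zeta_n)\big[\alpha_kT(\zeta_n)-x_k(n)\big],\qquad\zeta_n=\sum_kx_k(n).\tag{9}$$

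### C. Modal Energy Relation

Let $y(n)=R^{1/2}\tilde w_n$, $X_k=y_k^2$, and $q_n=\sum_kX_k(n)=\|\tilde w_n\|_R^2$. Note that $x_k(0)=X_k(0)$. The update (3) becomes

$$y_k(n+1)=y_k(n)-a_kz_k\varphi,\qquad\varphi=\varphi(z^Ty(n)),\tag{10}$$

where $z\sim N(0,I)$, $s$, and $v$ are drawn afresh at each step. Write $E_n$ for expectation given the data before step $n$.

Differentiating the identity $E[e^{t^Tz}\psi_m(z^Ty)]=e^{\|t\|^2/2}E\psi_m(t^Ty+\|y\|G)$ at $t=0$ gives

$$\begin{aligned}E_n[z_k\varphi^m]&=y_kA_{m,1},\\E_n[z_kz_l\varphi^m]&=\delta_{kl}A_{m,0}+y_ky_lA_{m,2},\\E_n[z_lz_k^2\varphi^m]&=(1+2\delta_{kl})y_lA_{m,1}+y_ly_k^2A_{m,3},\end{aligned}\tag{11}$$

with each $A_{m,\nu}$ evaluated at $q_n$. Squaring (10) now yields the exact relation

$$X_k(n+1)=X_k(n)+2a_kh(q_n)\big[\alpha_kT(q_n)-X_k(n)\big]+2a_k^2U'(q_n)X_k(n)+\xi_k(n).\tag{12}$$

Here $\xi_k(n)$ is $-2a_ky_kz_k\varphi+a_k^2z_k^2\varphi^2$ minus its conditional mean.

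Let $c_k$ be deterministic, and put $\kappa=\max_k|c_k|a_k$. The sum $\sum_kc_ka_ky_kz_k$ is conditionally Gaussian with variance at most $\kappa^2q_n$. Also $\|\sum_kc_ka_k^2z_k^2\|_p\le C_p\kappa$. By AF and Hölder's inequality,

$$\Big(E_n\Big|\sum_kc_k\xi_k(n)\Big|^p\Big)^{1/p}\le C_p(1+q_n)^{1-r}\max_k|c_k|a_k.\tag{13}$$

## III. DYNAMICAL BEHAVIOR OF THE MODEL

Relation (12) is a perturbation of (9), so we first study how (9) responds to perturbations. This requires a condition on the slope of $g$.

**AC:** Either (a) $g$ is nondecreasing and $\Theta(\gamma)<1$, or (b) $\gamma\sup|g'|<2$.

By (6), alternative (b) holds for all sufficiently small $\gamma$.

### A. A Weighted Contraction

**Lemma 1 (Secant Bound):** Under AC, there are $\theta\in[\frac12,1)$ and functions $\Gamma,\omega$ on $[0,\infty)$, bounded between positive constants, with the following properties. The function $\omega$ is nondecreasing and 1-Lipschitz, and

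$$|T(q)-T(\zeta)|\le\theta\,\Gamma(\zeta)\frac{|q-\zeta|}{\omega(\zeta)}\qquad(q,\zeta\ge0).\tag{14}$$

For every compactly supported positive measure $\nu$ of mass at most one,

$$\int\Gamma\,d\nu\le\omega\Big(\int T\,d\nu\Big).\tag{15}$$

Moreover, $T(q)\le\theta q+C$.

*Proof:* In case (b), take $\Gamma=\omega=1$.

In case (a), $T(0)>0$ and $0\le T'(q)\le\Theta\max\{1,T(q)/q\}$. As long as $T(q)\ge q$, we have $(\log T)'\le\Theta/q$. Hence $T$ has a first fixed point $\zeta_*>0$. Since $T'<1$ at every fixed point, $T(q)<q$ for all $q>\zeta_*$.

Put $\kappa=(1-\Theta)T(0)$, $\Gamma(q)=T(q\wedge\zeta_*)=T(q)\wedge\zeta_*$, and

$$\rho(q)=\frac{\Gamma(q)-\kappa}{q\wedge\zeta_*}\qquad(q>0).$$

On $[0,\zeta_*]$ we have $qT'\le T-\kappa$, and beyond $\zeta_*$ we have $T'\le\Theta\le1-\kappa/\zeta_*$. Thus $\rho$ is nonincreasing and $T'\le\rho$.

We claim that the secant slope $\ell$ of $T$ between $q$ and $\zeta>0$ is at most $\rho(\zeta)$.

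- For $q>\zeta$, integrate $T'\le\rho$.
- For $q<\zeta\le\zeta_*$, use $T(q)-\kappa\ge q\rho(\zeta)$ and $T(\zeta)-\kappa=\zeta\rho(\zeta)$.
- For $q<\zeta$ and $\zeta>\zeta_*$, split the interval at $\zeta_*$ if necessary, and use that $\rho$ is constant on $[\zeta_*,\infty)$.

Consequently $(\zeta\wedge\zeta_*)\ell\le\Gamma(\zeta)-\kappa$, and this also holds for $\zeta=0$. Choose $\eta>0$ with $\eta\sup T'\le\kappa/2$, and let $\omega(\zeta)=\zeta\wedge\zeta_*+\eta$. Then $\omega(\zeta)\ell\le\Gamma(\zeta)-\kappa/2$, which gives (14) with $\theta=1-\kappa/(2\zeta_*)$.

Inequality (15) follows from $\Gamma=T\wedge\zeta_*$. The last assertion follows from (14) at $\zeta=\zeta_*$. ∎

Iterating (9) gives $x_k(n)\le x_k(0)+\alpha_k\max_{j<n}T(\zeta_j)$. Hence

$$\zeta_n\le B+\max_{j<n}T(\zeta_j),\tag{16}$$

and Lemma 1 shows that $\zeta_n\le C$.

### B. Slow Variation

Removing the common gain $h(\zeta_n)$ from (9) suggests the differential equations

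$$\chi_k'(\tau)=2a_k\big[\alpha_kT(Z(\tau))-\chi_k(\tau)\big],\qquad Z=\sum_k\chi_k,\qquad\chi_k(0)=x_k(0).$$

Their solution is nonnegative and satisfies

$$Z(\tau)=F(\tau)+\int_0^\tau K(\tau-t)\,T(Z(t))\,dt,\tag{17}$$

where $F(\tau)=\sum_kx_k(0)e^{-2a_k\tau}$ and $K(\tau)=\sum_k2\alpha_ka_ke^{-2a_k\tau}$. Since $\int K\le1$, the argument used for (16) gives $Z\le C$ and $\chi_k\le x_k(0)+Ca_k$. The differential equations then give

$$|Z'|\le C\varepsilon,\qquad|\chi_k''|\le C\varepsilon a_k\big(a_k+x_k(0)\big).\tag{18}$$

**Lemma 2 (Insensitivity to the Clock):** Under AC, $|Z(\lambda\tau)-Z(\tau)|\le C|\lambda-1|$ for all $\lambda>0$ and $\tau\ge0$.

*Proof:* The function $Z(\lambda\tau)$ satisfies (17) with forcing $F(\lambda\tau)$ and kernel $K_\lambda(t)=\lambda K(\lambda t)$. Direct differentiation gives $|\lambda\partial_\lambda F(\lambda\tau)|\le B$ and $\int_0^\infty|\lambda\partial_\lambda K_\lambda|\le1$.

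Let $m=\sup_\tau|Z(\lambda\tau)-Z(\tau)|/\omega(Z(\tau))$, which is finite. Subtract the two Volterra equations and use (14), (15), and (17):

$$|Z(\lambda\tau)-Z(\tau)|\le C|\log\lambda|+\theta m\int_0^\tau K(\tau-t)\Gamma(Z(t))\,dt\le C|\log\lambda|+\theta m\,\omega(Z(\tau)).$$

Thus $m\le C|\log\lambda|$. This proves the claim for $\lambda\ge\frac12$. For smaller $\lambda$, use the boundedness of $Z$. ∎

### C. Perturbed Recursions

Consider nonnegative, possibly random, sequences with $Y_k(0)=x_k(0)$ and

$$Y_k(n+1)=Y_k(n)+2a_kh(Q_n)\big[\alpha_kT(Q_n)-Y_k(n)\big]+d_k(n),\qquad Q_n=\sum_kY_k(n).\tag{19}$$

Define their clock, transition factors, and accumulated perturbation by

$$\tau_n=\sum_{j<n}h(Q_j),\qquad\Phi_{n,j}(a)=\prod_{j<i<n}\big(1-2ah(Q_i)\big),\qquad D_n=\sum_{j<n}\sum_k\Phi_{n,j}(a_k)d_k(j).$$

For $a\le\varepsilon$, we have $\Phi_{n,j}(a)\le Ce^{-2a(\tau_n-\tau_j)}$. The weights $P_k(n,j)=2a_kh(Q_j)\Phi_{n,j}(a_k)$ telescope, so $\sum_{j<n}P_k(n,j)\le1$.

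*1) Windows:* When $r>0$, the clock slows down where $Q$ is large. To control this, fix $n\ge1$, and let $L$ range over $n$ and the powers of two below $n$. Assign each $j<n$ to the smallest such $L$ with $n-j\le L$. Then $n-j\ge L/2$.

Let $\mathrm{Av}_L$ denote the average over the indices $n-L,\dots,n-1$, and put $\Lambda_L=\mathrm{Av}_L[(1+Q)^r]\ge1$. By (6) and the Cauchy–Schwarz inequality, $(n-j)^2\le C(\tau_n-\tau_j)L\Lambda_L$. Therefore, for $j$ assigned to $L$,

$$e^{-a(\tau_n-\tau_j)}\le\frac{C\Lambda_L}{1+aL}.\tag{20}$$

Summing geometric series also gives

$$\sum_L\frac{aL}{(1+aL)^2}\le C,\qquad\sum_L\frac{\sqrt L}{1+aL}\le\frac C{\sqrt a}.\tag{21}$$

*2) Comparison on the same clock:* Write $Z_j=Z(\tau_j)$. By (18) and Taylor's theorem,

$$\chi_k(\tau_{j+1})=\chi_k(\tau_j)+2a_kh(Q_j)\big[\alpha_kT(Z_j)-\chi_k(\tau_j)+O\big(\varepsilon(a_k+x_k(0))\big)\big].$$

Iterate this relation and (19), and sum over $k$. The result is

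$$\sum_{k,j}\alpha_kP_k(n,j)T(Z_j)\le Z_n+C\varepsilon,\tag{22}$$

$$Q_n-Z_n=\sum_{k,j}\alpha_kP_k(n,j)\big[T(Q_j)-T(Z_j)\big]+D_n+O(\varepsilon).\tag{23}$$

Let $V_j=|Q_j-Z_j|/\omega(Z_j)$. Since $Z$ is bounded, (14) and the bound on $g'$ in (6) give

$$|T(Q_j)-T(Z_j)|\le\Gamma(Z_j)S(V_j),\qquad S(V)=V\min\{\theta,\,C(1+V)^{-r}\}.$$

The function $S$ is nondecreasing. By (23),

$$V_n\le J_n+C(|D_n|+\varepsilon),\qquad J_n=\sum_{k,j}\frac{\alpha_kP_k(n,j)\Gamma(Z_j)}{\omega(Z_n)}S(V_j).$$

By (15) and (22), the coefficients in $J_n$ sum to at most $1+C\varepsilon$, which is at most $\theta^{-1/2}$ for small $\varepsilon$. Hölder's inequality then yields

$$J_n^p\le C\theta^{-p/2}\sum_k\alpha_k\sum_jP_k(n,j)S(V_j)^p.$$

We have $\Lambda_L^2\le C\,\mathrm{Av}_L[(1+V)^{2r}]$. The square of (20) and Chebyshev's sum inequality therefore give

$$\sum_jP_k(n,j)S(V_j)^p\le C\sum_L\frac{a_kL}{(1+a_kL)^2}\,\mathrm{Av}_L\big[(1+V)^{2r}S(V)^p\big].$$

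By the definition of $S$, we have $(1+V)^{2r}S(V)^p\le C\theta^{p-2}V^p$ for $p\ge2$. Thus the sublinear growth of $T$ compensates for the slowing of the clock. With (21), we obtain

$$EJ_n^p\le C\theta^{p/2}\max_{j<n}EV_j^p,$$

where $C$ does not depend on $p$. Choose $p_0\ge2$ such that $C^{1/p}\le\theta^{-1/4}$ for $p\ge p_0$. For such $p$, $\|J_n\|_p\le\theta^{1/4}\max_{j<n}\|V_j\|_p$. If the norms are finite, it follows that

$$\max_{n\le N}\|V_n\|_p\le C\Big(\varepsilon+\max_{n\le N}\|D_n\|_p\Big).\tag{24}$$

*3) Comparison of clocks:* The deterministic function $t(\tau)=\int_0^\tau d\tau'/h(Z(\tau'))$ has derivative between two positive constants. Define $\bar\tau_n$ by $t(\bar\tau_n)=n$, so that $\bar\tau_n\ge cn$. By (18) and the Lipschitz continuity of $h$,

$$t(\tau_{j+1})-t(\tau_j)=\frac{h(Q_j)}{h(Z_j)}+O(\varepsilon)=1+O(V_j+\varepsilon).$$

Hence $|\tau_n/\bar\tau_n-1|\le C(\varepsilon+n^{-1}\sum_{j<n}V_j)$. By Lemma 2, the same bound holds for $|Z(\tau_n)-Z(\bar\tau_n)|$. So (24) remains true with $Q_n-Z(\bar\tau_n)$ in place of $V_n$.

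The model (9) is the case $d_k=0$, and therefore $|\zeta_n-Z(\bar\tau_n)|\le C\varepsilon$. We have proved the following result.

**Theorem 1 (Uniform Stability of the Model):** Assume AF, AL, AC, and (7). There are constants $\varepsilon_0$, $p_0$, and $C$ such that, for $\varepsilon\le\varepsilon_0$ and $p\ge p_0$, every nonnegative solution of (19) with $Y_k(0)=x_k(0)$ and finite $p$th moments satisfies

$$\max_{n\le N}\|Q_n-\zeta_n\|_p\le C\Big(\varepsilon+\max_{n\le N}\|D_n\|_p\Big)\qquad\text{for every }N.$$

## IV. DYNAMICAL BEHAVIOR OF THE FILTER

We continue to assume AC. Theorem 1 will be applied first to the random energies and then to their expectations.

### A. Bounding the Fluctuations

Take $Y_k=X_k$ and $Q_n=q_n$. Fix $N$ and $p\ge p_0$. Let $\mathcal M=\max_{n\le N}\|1+q_n\|_p$, which is finite by AF. The factor $\Phi_{n,j}$ depends on data after time $j$, so (2) cannot be applied directly.

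**Lemma 3 (Sums With Anticipating Weights):** Let $n\le N$ and $0<a\le\varepsilon$. Let $\eta(j)$ be martingale differences with $\|\eta(j)\|_{p/(1-r)}\le\kappa$ for $j<n$. Let $c_0,\dots,c_{n-1}$ be random, first nondecreasing and then nonincreasing, with $0\le c_j\le Ce^{-a(\tau_n-\tau_j)}$. Then

$$\Big\|\sum_{j<n}c_j\eta(j)\Big\|_p\le C_p\,\kappa\,\mathcal M^ra^{-1/2}.$$

*Proof:* With $c_{-1}=0$, the sum equals $\sum_j(c_j-c_{j-1})\sum_{j\le i<n}\eta(i)$. The variation of the sequence up to any index is at most twice its maximum up to that index. By (20), the indices assigned to $L$ therefore contribute at most

$$\frac{C\Lambda_L}{1+aL}\max_{n-L\le j<n}\Big|\sum_{j\le i<n}\eta(i)\Big|.$$

We have $\|\Lambda_L\|_{p/r}\le\mathcal M^r$, with $p/0=\infty$. Apply Hölder's inequality, (2), and (21). ∎

Split $D_n=D_n'+D_n''$ according to the terms $\xi_k$ and $2a_k^2U'X_k$ in (12). Put $\xi^a=\sum_{k:\,a_k\le a}\xi_k$ and $c_j(a)=-a\,\partial_a\Phi_{n,j}(a)$. Then

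$$D_n'=\sum_j\Phi_{n,j}(\varepsilon)\xi^\varepsilon(j)+\int_0^\varepsilon\sum_jc_j(a)\xi^a(j)\,\frac{da}a.$$

The sequence $\Phi_{n,j}(\varepsilon)$ is nondecreasing in $j$, so it meets the conditions of Lemma 3. For the other sequence, write

$$c_j(a)=\Phi_{n,j}(a)\,t_j,\qquad t_j=\sum_{j<i<n}\frac{2ah(q_i)}{1-2ah(q_i)}\le4a(\tau_n-\tau_j).$$

This gives $c_j(a)\le Ce^{-a(\tau_n-\tau_j)}$. For $j\ge1$,

$$c_j(a)-c_{j-1}(a)=2ah(q_j)\Phi_{n,j}(a)(t_j-1).$$

Since $t_j$ decreases, this sequence also meets the conditions. By (13), $\|\xi^a(j)\|_{p/(1-r)}\le C_pa\mathcal M^{1-r}$. Hence

$$\|D_n'\|_p\le C_p\mathcal M\Big(\sqrt\varepsilon+\int_0^\varepsilon a^{-1/2}da\Big)\le C_p\mathcal M\sqrt\varepsilon.$$

For $D_n''$, use (6), the square of (20), and the fact that $a/(1+aL)$ increases with $a$:

$$|D_n''|\le C\sum_L\frac{\varepsilon^2L}{(1+\varepsilon L)^2}\,\Lambda_L^2\,\mathrm{Av}_L\big[(1+q)^{1-2r}\big].$$

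Hölder's inequality and (21) give $\|D_n''\|_p\le C\mathcal M\varepsilon$.

Theorem 1 now implies $\mathcal M\le C+C_p\mathcal M\sqrt\varepsilon$. For $\varepsilon$ below a constant $\varepsilon_p$, it follows that $\mathcal M\le C$ for every $N$, and then that

$$\sup_n\|q_n-\zeta_n\|_p\le C_p\sqrt\varepsilon.\tag{25}$$

Smaller $p$ follow by monotonicity of the norms. Only finitely many moments are used below, and we take $\varepsilon$ small enough for all of them.

### B. Bounding Individual Modes

The natural size of mode $k$ is

$$b_k(n)=a_k+\frac{x_k(0)}{1+a_kn},\qquad\sum_kb_k(n)\le\gamma+B.$$

Since $b_k(j)\le(1+a_k(n-j))\,b_k(n)$ for $j\le n$,

$$\sum_{j<n}a_ke^{-ca_k(n-j)}b_k(j)\le Cb_k(n).\tag{26}$$

Iterating (10) gives

$$y_k(n)=y_k(0)\prod_{j<n}\big(1-a_kh(q_j)\big)-a_k\sum_{j<n}\Phi_{n,j}(a_k/2)\,\eta(j),$$

where $\eta(j)=z_k\varphi-E_j[z_k\varphi]$ has bounded moments. By (20), the square of the first term is at most $Cx_k(0)\Lambda_n/(1+a_kn)$. By Lemma 3, the second term has norm at most $C_p\sqrt{a_k}$. Thus

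$$\|X_k(n)\|_p\le C_pb_k(n).\tag{27}$$

Because $h(\zeta_n)\ge c$, recursion (9) also gives $x_k(n)\le Cb_k(n)$.

Now rewrite (12) as

$$X_k(n+1)=\big(1-2a_kh(\zeta_n)\big)X_k(n)+a_k^2U(\zeta_n)+\xi_k(n)+\rho_k(n),\tag{28}$$

$$\rho_k(n)=-2a_k\big[h(q_n)-h(\zeta_n)\big]X_k(n)+a_k^2\big[U(q_n)-U(\zeta_n)\big]+2a_k^2U'(q_n)X_k(n).$$

By (25) and (27), $\|\rho_k(n)\|_p\le C_p\sqrt\varepsilon\,a_kb_k(n)$. Let $\Phi^0_{n,j}(a)\le Ce^{-ca(n-j)}$ be the transition factor of the model. Subtracting (9) from (28) and using (26) gives

$$\|X_k(n)-x_k(n)-N_k(n)\|_p\le C_p\sqrt\varepsilon\,b_k(n),\qquad N_k(n)=\sum_{j<n}\Phi^0_{n,j}(a_k)\xi_k(j).\tag{29}$$

**Lemma 4 (Weak Correlation Between Modes):** If the $c_k$ are deterministic with $|c_k|\le1$, and $\Xi=\sum_kc_k\xi_k(j)$, then

$$|E[\xi_l(j)\Xi]|\le C\varepsilon a_lb_l(j).$$

*Proof:* Since $E_j\Xi=0$,

$$E_j[\xi_l\Xi]=-2a_ly_lE_j[z_l\varphi\,\Xi]+a_l^2E_j[z_l^2\varphi^2\,\Xi].$$

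The last term is $O(\varepsilon a_l^2(1+q_j)^2)$ by (13). The conditional mean subtracted in forming $\Xi$ is $O(\varepsilon(1+q_j))$, because $\sum_ka_k^2\le\gamma\varepsilon$. By (11),

$$\begin{aligned}E_j[z_l\varphi\,\Xi]={}&-2\sum_kc_ka_ky_k\big(\delta_{kl}U+y_ky_lA_{2,2}\big)\\&+y_l\sum_kc_ka_k^2\big((1+2\delta_{kl})A_{3,1}+y_k^2A_{3,3}\big)+O\big(\varepsilon|y_l|(1+q_j)\big).\end{aligned}$$

By (5), this is $O(\varepsilon|y_l|(1+q_j))$. Hence $|E_j[\xi_l\Xi]|\le C\varepsilon a_l(X_l(j)+a_l)(1+q_j)^2$. Take expectations and use (25) and (27). ∎

### C. Evaluating the Bias

To improve $\sqrt\varepsilon$ to $\varepsilon$ in every mode, we need the mean of $q_n-\zeta_n$ and its correlation with a single mode. One argument supplies both.

Fix a mode $l$ and a time $n_0$, and write $b=b_l(n_0)$. Let $H$ be either of the probability densities

$$H=1\qquad\text{or}\qquad H=\frac{b+X_l(n_0)}{b+EX_l(n_0)}.$$

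By (27) and (29), $\|H\|_p\le C_p$, and there are deterministic numbers $\kappa_0$ and $\kappa_1\in[0,1]$ with

$$\big\|H-\kappa_0-\kappa_1N_l(n_0)/b\big\|_2\le C\sqrt\varepsilon.\tag{30}$$

We apply Theorem 1 to the deterministic sequences $Y_k(n)=E[HX_k(n)]$. They are nonnegative, start at $x_k(0)$, and have sum $Q_n=E[Hq_n]$.

By (25), $Q_n\le C$ and $\|q_n-Q_n\|_p\le C_p\sqrt\varepsilon$. The corresponding factors $\Phi_{n,j}(a)$ are thus deterministic and at most $Ce^{-ca(n-j)}$. Put $\delta_j=h(q_j)-h(Q_j)$. Since $E[H(q_j-Q_j)]=0$, Taylor's theorem gives

$$E[H\delta_j]=O(\varepsilon),\qquad E[HU(q_j)]-U(Q_j)=O(\varepsilon),\qquad\|H\delta_j\|_2\le C\sqrt\varepsilon.$$

Multiply (12) by $H$, take expectations, and insert (29). This gives (19) with

$$d_k(j)=-2a_kE[H\delta_jN_k(j)]+E[H\xi_k(j)]+O\big(\varepsilon a_kb_k(j)\big).\tag{31}$$

We show that each of the three terms contributes $O(\varepsilon)$ to $D_n$. We use the elementary bound

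$$\sup_{0<a\le\varepsilon}a^me^{-cat}\le C(\varepsilon^{-1}+t)^{-m},\qquad m=1,2,\quad t\ge0.\tag{32}$$

*1) First term:* Orthogonality of martingale differences, (13), and (32) give

$$\Big\|\sum_ka_k\Phi_{n,j}(a_k)N_k(j)\Big\|_2^2\le C\sum_{i<j}(\varepsilon^{-1}+n-i)^{-4}\le C(\varepsilon^{-1}+n-j)^{-3}.$$

The contribution is therefore at most $C\sqrt\varepsilon\sum_{j<n}(\varepsilon^{-1}+n-j)^{-3/2}\le C\varepsilon$.

*2) Second term:* Its contribution is $E[H\Xi_n]$, where $\Xi_n=\sum_{j<n}\sum_k\Phi_{n,j}(a_k)\xi_k(j)$. We have $E\Xi_n=0$ and, in the same way,

$$\|\Xi_n\|_2^2\le C\sum_{j<n}(\varepsilon^{-1}+n-j)^{-2}\le C\varepsilon.$$

Orthogonality, Lemma 4, and (26) give

$$|E[N_l(n_0)\Xi_n]|\le C\varepsilon\sum_{j<n_0}a_le^{-ca_l(n_0-j)}b_l(j)\le C\varepsilon b.$$

By (30), $|E[H\Xi_n]|\le C\varepsilon$.

*3) Third term:* By (26), it contributes at most $C\varepsilon\sum_kb_k(n)\le C\varepsilon$.

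Theorem 1 now gives $|E[H(q_n-\zeta_n)]|\le C\varepsilon$ for all $n$. Take $n=n_0$ and use both choices of $H$. Since $l$ and $n_0$ were arbitrary,

$$|Eq_n-\zeta_n|\le C\varepsilon,\qquad\big|E[X_k(n)(q_n-\zeta_n)]\big|\le C\varepsilon b_k(n).\tag{33}$$

### D. Accuracy of the Learning Curves

Expand $h$ and $U$ to first order about $\zeta_n$ in the formula for $\rho_k(n)$. The linear terms are controlled by (33), and the other terms by (25) and (27). This gives $|E\rho_k(n)|\le C\varepsilon a_kb_k(n)$.

Take expectations in (28), subtract (9), and apply (26):

$$|EX_k(n)-x_k(n)|\le C\varepsilon b_k(n).$$

Multiplying by $\sigma_k/\lambda_k$ and summing over $k$ proves the main result.

**Theorem 2 (Transient Behavior for All Time):** Assume AD, AF, AL, and AC. There are constants $\varepsilon_0$ and $C$, depending only on $f$, the distributions of $s$ and $v$, and $\gamma,B$, with the following property. Consider any filter (3), of any length, that satisfies (7) and $\varepsilon=\mu\lambda_{\max}(R)\le\varepsilon_0$. For every $i\ge0$ and every $\Sigma\ge0$ commuting with $R$,

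$$\Big|E\|\tilde w_i\|_\Sigma^2-W_i(\Sigma)\Big|\le C\varepsilon\Big(\mu\operatorname{Tr}\Sigma+\|\tilde w_0\|^2_{\Sigma(I+i\mu R)^{-1}}\Big).\tag{34}$$

In particular,

$$\sup_{i\ge0}\big|Ee_a^2(i)-\zeta_i\big|\le C\mu\lambda_{\max}(R).$$

Moreover, for each $p\ge2$ there are $\varepsilon_p$ and $C_p$ such that the fluctuation bound (25) holds for $\varepsilon\le\varepsilon_p$.

To state the converse, let $\mathcal E(\varepsilon)$ be the supremum of $|Ee_a^2(i)-\zeta_i|$ over all $i,M,\mu,R,\tilde w_0$ satisfying (7) and $\mu\lambda_{\max}(R)\le\varepsilon$. The following lower bounds are proved in the Appendix.

**Theorem 3 (Sharpness):** Assume AD, AF, and AL.

1) If AC holds, then $c\varepsilon\le\mathcal E(\varepsilon)\le C\varepsilon$ for all sufficiently small $\varepsilon$.

2) If $\Theta(\gamma)>1$ and $B$ is sufficiently large, then $\inf_{\varepsilon>0}\mathcal E(\varepsilon)>0$. Matrices $R$ with two distinct eigenvalues suffice.

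*Remarks:*

1) Neither AG nor AU is used, and mean-square stability is a conclusion. Estimate (34) covers every entry of the state vector in [1, Th. 2].

2) We have $\varepsilon\le\gamma\lambda_{\max}(R)/\operatorname{Tr}R$. The learning-curve error is thus $O(1/M)$ whenever the largest eigenvalue is at most a fixed multiple of the average one, however small $\lambda_{\min}(R)$ may be. For a fixed $R$, it is $O(\mu)$.

3) For nondecreasing $g$, Theorem 3 identifies $\Theta(\gamma)=1$ as the threshold for uniform validity of the model. Above it, energy stored in a slow mode acts as extra noise and can create an unstable equilibrium for the fast modes. The filter crosses that equilibrium, while the model cannot.

## V. STEADY-STATE ANALYSIS AND EXAMPLES

### A. Excess Mean-Square Error and Mean-Square Deviation

Fix a filter as in Theorem 2, and put $T_0=\frac\mu2\operatorname{Tr}(R)\,g$. Assumption AC persists when $\gamma$ is reduced to $\mu\operatorname{Tr}R$, so $T_0$ has a unique fixed point $\zeta_\infty$. Each mode in (9) forgets its past geometrically.

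In case (a), this gives $\limsup\zeta_n\le T_0(\limsup\zeta_n)$ and $\liminf\zeta_n\ge T_0(\liminf\zeta_n)$. By the proof of Lemma 1, $T_0(q)-q$ has the sign of $\zeta_\infty-q$. In case (b), it gives $\limsup|\zeta_n-\zeta_\infty|\le\theta\limsup|\zeta_n-\zeta_\infty|$. In both cases $\zeta_n\to\zeta_\infty$, and hence $x_k(n)\to a_kg(\zeta_\infty)/2$.

Since $\zeta_\infty$ is bounded, $g(\zeta_\infty)\ge c$. Estimate (34) therefore becomes a relative bound.

**Corollary 1 (Steady State):** In the setting of Theorem 2,

$$\limsup_{i\to\infty}\Big|E\|\tilde w_i\|_\Sigma^2-\zeta_\infty\frac{\operatorname{Tr}\Sigma}{\operatorname{Tr}R}\Big|\le C\varepsilon\,\zeta_\infty\frac{\operatorname{Tr}\Sigma}{\operatorname{Tr}R}.$$

The choices $\Sigma=R$ and $\Sigma=I$ give the formulas of [1, Cors. 2 and 3] with relative error $O(\varepsilon)$.

### B. Particular Nonlinearities

Let $s\equiv1$. When the noise is $N(0,\sigma_v^2)$ with $\sigma_v>0$, write $t=q+\sigma_v^2$. Assumptions AF and AL hold in each of the four cases below.

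*1) LMS Algorithm:* For Gaussian noise, $h=1$ and $g=t$. Thus $\Theta(\gamma)=\min\{\gamma/2,1\}$, and AC is the familiar condition $\gamma<2$.

*2) Sign Algorithm:* Let the noise have a symmetric unimodal density $p_v$ that is smooth near $0$. Gaussian, uniform, and Cauchy noise all qualify. Then $U=1$ and

$$h(q)=2Ep_v(\sqrt q\,G)=\sqrt{\frac2{\pi q}}\;Ee^{-v^2/(2q)}.$$

The first expression shows that $g=1/h$ is nondecreasing. The second shows that $\sqrt q\,h(q)$ is nondecreasing, so $qg'/g\le\frac12$. Hence $\Theta(\gamma)\le\frac12$ for every $\gamma$.

*3) Error-Saturation Algorithm:* Let $f(e)=\int_0^e\exp(-x^2/2\sigma^2)\,dx$, with Gaussian noise. With $\rho=t/(t+\sigma^2)$, we have $h=\sqrt{1-\rho}$ and $U=\sigma^2\arcsin\rho$. Thus $g$ is increasing, and

$$\frac{tg'}g=\frac\rho2+\frac\rho{\arcsin\rho}\sqrt{\frac{1-\rho}{1+\rho}}\le\frac\rho2+\sqrt{1-\rho}\le1.$$

The continuous function $qg'/g$ is therefore below $1$, and it tends to $\frac12$ at infinity. Hence $\Theta(\gamma)<1$ for every $\gamma$.

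*4) Clipped Cubic:* Let $f(e)$ be $e^3$ clipped to $[-L,L]$, with Gaussian noise. Then $g=Ef^2(e)/Ef'(e)$ for $e\sim N(0,t)$. The quantity $2t^2g'/g$ is the $f^2$-weighted mean of $e^2$ minus its $f'$-weighted mean. It is nonnegative, because $f^2/f'$ is nondecreasing in $|e|$.

As $L\to\infty$, $g\to5t^2$ and $g'\to10t$. At $q=2\sigma_v^2$, the limits of $qg'/g$ and $\gamma g'/2$ are $4/3$ and $15\gamma\sigma_v^2$. So $\Theta(\gamma)>1$ if $\gamma\sigma_v^2>1/15$ and $L$ is large. The failure in Theorem 3 thus occurs for a bounded monotone $f$ with nondecreasing $g$.

### C. Superlinear Nonlinearities

The least-mean fourth (LMF) and least-mean mixed-norm (LMMN) algorithms violate AL, and LMF with Gaussian regressors can diverge at any step size [14]. For such filters, there is a statement in probability.

**Corollary 2 (Polynomial Horizons):** Assume AD, AF, and (7). Suppose that, for some $\bar q$ with $B+T(\bar q)<\bar q$, the function $g$ is nondecreasing on $[0,\bar q]$ and the supremum in (1) over $[0,\bar q]$ is below $1$. For each $p\ge2$, all sufficiently small $\varepsilon$, all $N$, and $0<\delta\le\bar q-B-T(\bar q)$,

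$$P\Big(\max_{i\le N}\big|\|\tilde w_i\|_R^2-\zeta_i\big|\ge\delta\Big)\le C_pN(\varepsilon/\delta^2)^{p/2}.$$

The constants may also depend on $\bar q$.

*Proof:* Whenever $q=q_n>\bar q$, replace $\varphi(z^Ty)$ in (10) by $\varphi(\sqrt{\bar q/q}\,z^Ty)$. In that region, (12) holds with $h$, $T$, and $U'$ replaced by

$$h(\bar q)\sqrt{\bar q/q},\qquad T(\bar q)\sqrt{q/\bar q},\qquad U'(\bar q)\,\bar q/q.$$

The modified $h$ is Lipschitz. The modified $T$ is continuous and piecewise smooth, and it satisfies AC(a), since $0\le T'\le\frac12$ beyond $\bar q$. Bounds (6) and (13) hold with $r=\frac12$. Sections III and IV-A use only these properties and finiteness of moments, so (25) holds for the modified filter.

By (16), the model stays at or below $B+T(\bar q)$ and is unaffected by the modification. The two filters agree up to and including the first time that $|q_n-\zeta_n|\ge\delta$. Markov's inequality and a union bound complete the proof. ∎

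For LMF and LMMN with Gaussian data, $g$ is increasing, so the hypotheses hold for any $B$ once $\gamma$ is small. Since $p$ is arbitrary, $N$ may be any fixed power of $1/\varepsilon$.

## VI. CONCLUDING REMARKS

For independent Gaussian or scale-mixture regressors, and under AF, AL, and AC, the state-space model of [1] holds without the assumptions AG and AU. Its worst-case error has exact order $\mu\lambda_{\max}(R)$ over the whole transient and the steady state, whatever the eigenvalue spread.

The independence assumption remains, so tapped-delay-line regressors are not covered. Assumption AF excludes noise-free filters, as well as the sign algorithm in binary or Laplacian noise. Also left open are the boundary case $\Theta(\gamma)=1$ and nonmonotone $g$ with $\Theta(\gamma)<1\le\frac\gamma2\sup|g'|$.

## APPENDIX
## PROOF OF THEOREM 3

### A. The Rate

The upper bound follows from Theorem 2. For the lower bound, suppose that $\mathcal E(\varepsilon)/\varepsilon\to0$ along a sequence $\varepsilon\to0$. Take $M=1$, $a_1=\varepsilon$, and any $q_0\in(0,B]$. Put

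$$\Delta_n=Eq_n-\zeta_n,\qquad m_n=E(q_n-\zeta_n)^2,$$

$$\Psi(q)=-2qh(q),\qquad\Omega(q)=4q\operatorname{Var}\big(G\varphi(\sqrt q\,G)\big)=4q\big(U+2qU'-qh^2\big).$$

We have $\Omega(q)>0$ for $q>0$. Otherwise $\varphi(\sqrt q\,G)=\sqrt q\,h(q)/G$ almost surely, and this is not square integrable.

Taylor expansion in (12), with (5) and (25), gives

$$\Delta_{n+1}-\Delta_n=\varepsilon\Psi'(\zeta_n)\Delta_n+\tfrac\varepsilon2\Psi''(\zeta_n)m_n+2\varepsilon^2\zeta_nU'(\zeta_n)+O(\varepsilon^{5/2}),\tag{35}$$

$$m_{n+1}-m_n=\varepsilon^2\Omega(\zeta_n)+O(\varepsilon m_n+\varepsilon^{5/2}).$$

Fix $t\in(0,1)$. For $n\le t/\varepsilon$, we have $\zeta_n=q_0+O(t)$, and hence $m_n=n\varepsilon^2[\Omega(q_0)+O(t)+o(1)]$. By hypothesis, $\Delta_n=o(\varepsilon)$ uniformly in $n$. Sum (35) over $n<t/\varepsilon$, divide by $\varepsilon$, and pass to the limit:

$$0=2tq_0U'(q_0)+O(t^2).$$

Thus $U'=0$ on $(0,B]$, and $U$ is constant by analyticity. The same calculation now gives

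$$0=\tfrac14t^2\Psi''(q_0)\Omega(q_0)+O(t^3).$$

So $\Psi$ is affine, again by analyticity. Since $\Psi(0)=0$, the function $h$ is a positive constant. For large $q$, this contradicts the Cauchy–Schwarz bound $qh^2(q)\le U(q)$. ∎

### B. The Threshold

Suppose $\Theta(\gamma)>1$. Choose $\zeta^\dagger>0$ and $\alpha$ such that

$$0<\frac1{T'(\zeta^\dagger)}<\alpha<\min\Big\{1,\frac{\zeta^\dagger}{T(\zeta^\dagger)}\Big\}.$$

Let $B>\zeta^\dagger$. Put $x^\dagger=\alpha T(\zeta^\dagger)$ and $b=\zeta^\dagger-x^\dagger>0$.

The function $\alpha T(b+x)-x$ is positive at $0$ and vanishes at $x^\dagger$ with positive slope. Let $x^-$ be its largest zero below $x^\dagger$. The function is negative on $(x^-,x^\dagger)$. Fix $\eta>0$ with $\eta<\min\{x^\dagger-x^-,\,B-\zeta^\dagger\}$.

Fix $\varepsilon>0$. Take $M$ fast modes with $a_k=a=\alpha\gamma/M$, and one slow mode with $a_{M+1}=\delta$. For large $M$ and small $\delta$, these meet the step-size constraints in the definition of $\mathcal E(\varepsilon)$.

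The model depends on the initial state only through the total fast energy $x$ and the slow energy. Suppose that $\delta\to0$ and that the slow energy tends to $b$. Then, for fixed $n$, the model value $\zeta_n$ tends to $b+J^n(x)$, where $J^n$ is the $n$th iterate of

$$J(x)=x+2ah(b+x)\big[\alpha T(b+x)-x\big].$$

By (5), $J'\ge1-Ca>0$ for large $M$. Consequently $J^n(x)\to x^-$ for $x\in(x^-,x^\dagger)$, whereas $J^n(x)\ge x^\dagger$ for $x\ge x^\dagger$.

Start the filter with slow energy $b$ and fast energy $x=x^\dagger-a^2$. After one step, the fast energy is

$$x'=x+a\Big(-2\sqrt x\,G\varphi+\frac{\alpha\gamma}M\sum_{k\le M}z_k^2\,\varphi^2\Big),\qquad\varphi=\varphi\big(\sqrt x\,G+\sqrt b\,G'\big).$$

Here $G$ and $G'$ are the components of $z$ along the fast and slow parts of $y(0)$. The variable $x'$ does not depend on $\delta$, and the new slow energy tends to $b$ as $\delta\to0$.

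On the event $q_1\le B$, the filter restarts from a state allowed by (7). Let $\hat\zeta_n$ be the model started from that state. The Markov property and the nonnegativity of $q_n$ give

$$\zeta_{n+1}+\mathcal E(\varepsilon)\ge Eq_{n+1}\ge E\big[\hat\zeta_n\mathbf 1_{\{q_1\le B\}}\big]-\mathcal E(\varepsilon).$$

Let $\delta\to0$ and then $n\to\infty$, using Fatou's lemma each time:

$$b+x^-+2\mathcal E(\varepsilon)\ge(b+x^-)\,P\big(|x'-x^\dagger|<\eta\big)+(x^\dagger-x^-)\,P\big(0<x'-x^\dagger<\eta\big).\tag{36}$$

Finally, let $M\to\infty$. The Gaussian vector $(G,\sqrt x\,G+\sqrt b\,G')$ converges in total variation, because $b>0$. Also $M^{-1}\sum_{k\le M}z_k^2\to1$ in probability. Hence $(x'-x^\dagger)/a$ converges in distribution to

$$\Upsilon=-2\sqrt{x^\dagger}\,G\varphi+\alpha\gamma\varphi^2,\qquad\varphi=\varphi\big(\sqrt{x^\dagger}\,G+\sqrt b\,G'\big).$$

Given $s$, $v$, and the argument of $\varphi$, the variable $G$ is a nondegenerate Gaussian. Moreover $P(\varphi\ne0)>0$, because $U>0$. Therefore $P(\Upsilon>0)>0$.

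Since $x'\to x^\dagger$ in probability, (36) yields

$$2\mathcal E(\varepsilon)\ge(x^\dagger-x^-)\,P(\Upsilon>0).$$

The right-hand side is positive and independent of $\varepsilon$. ∎

## REFERENCES

[1] T. Y. Al-Naffouri and A. H. Sayed, "Transient analysis of adaptive filters with error nonlinearities," *IEEE Trans. Signal Processing*, vol. 51, pp. 653–663, Mar. 2003.

[2] A. Feuer and E. Weinstein, "Convergence analysis of LMS filters with uncorrelated Gaussian data," *IEEE Trans. Acoust., Speech, Signal Processing*, vol. ASSP-33, pp. 222–230, 1985.

[3] R. Price, "A useful theorem for nonlinear devices having Gaussian inputs," *IRE Trans. Inform. Theory*, vol. IT-4, pp. 69–72, 1958.

[4] V. Mathews and S. Cho, "Improved convergence analysis of stochastic gradient adaptive filters using the sign algorithm," *IEEE Trans. Acoust., Speech, Signal Processing*, vol. ASSP-35, pp. 450–454, 1987.

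[5] N. J. Bershad, "On error saturation nonlinearities in LMS adaptation," *IEEE Trans. Acoust., Speech, Signal Processing*, vol. 36, pp. 440–452, 1988.

[6] E. Collins-Woodfin, C. Paquette, E. Paquette, and I. Seroussi, "Hitting the high-dimensional notes: An ODE for SGD learning dynamics on GLMs and multi-index models," arXiv:2308.08977, 2023.

[7] N. Marshall, K. L. Xiao, A. Agarwala, and E. Paquette, "To clip or not to clip: The dynamics of SGD with gradient clipping in high-dimensions," arXiv:2406.11733, 2024.

[8] R. Gheissari and A. Jagannath, "Universality of high-dimensional scaling limits of stochastic gradient descent," arXiv:2512.13634, 2025.

[9] N. Gast, "Expected values estimated via mean-field approximation are 1/N-accurate," *Proc. ACM Meas. Anal. Comput. Syst.*, vol. 1, no. 1, 2017.

[10] Y. Feng, T. Gao, L. Li, J.-G. Liu, and Y. Lu, "Uniform-in-time weak error analysis for stochastic gradient descent algorithms via diffusion approximation," arXiv:1902.00635, 2019.

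[11] S. Allmeier and N. Gast, "Computing the bias of constant-step stochastic approximation with Markovian noise," arXiv:2405.14285, 2024.

[12] A. C. Thompson, "On certain contraction mappings in a partially ordered vector space," *Proc. Amer. Math. Soc.*, vol. 14, pp. 438–443, 1963.

[13] D. L. Burkholder, "Distribution function inequalities for martingales," *Ann. Probab.*, vol. 1, pp. 19–42, 1973.

[14] V. H. Nascimento and J. C. M. Bermudez, "Probability of divergence for the least-mean fourth algorithm," *IEEE Trans. Signal Processing*, vol. 54, pp. 1376–1385, 2006.
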